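# The Exact Suboptimality of Reusing Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a Markov decision process can save effort by fixing its behavior on some regions to the solutions of known subproblems. Bowling and Veloso bounded the resulting loss for one subproblem all of whose exits are subgoals. They conjectured a bound for subproblems that also have other exits, and left open the use of several subproblems. We show that the conjecture is false and find the exact bound that replaces it. Our theorem covers any number of disjoint subproblems, imperfect subproblem solutions, and arbitrary nonnegative rewards outside the regions. The guarantee is a product of explicit factors, at most two per subproblem. When the unintended exits do not link the regions in a cycle, this product is the exact worst case for every value of the parameters. Each cycle can be handled by weakening one factor, and the weakened factor is also best possible.

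## 1 Introduction

A policy for leaving a room can serve in many tasks. It is computed without knowing what lies beyond the doors, so reusing it usually loses some value. We would like to bound this loss using the values that the agent obtains with the reused policy.

Bowling and Veloso [1999] gave such a bound for a single subproblem that rewards every exit from its region. Many natural subproblems reward only some exits, such as one particular door. For these they proposed a conjecture and proved it for deterministic problems. They also asked about multiple subproblems and broader classes of MDPs.

In this paper we address all three questions with one theorem. We first define subproblems and give two small examples. In one the earlier theorem gives no guarantee, and in the other the conjecture fails. We then review the earlier bound, state ours, and show that it is tight. The proofs are in the appendices.

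## 2 Markov Decision Processes

An MDP has finite sets $S$ of states and $A$ of actions, transition probabilities $T(s,a,s')$, expected rewards $R(s,a)$, and a discount factor $\gamma\in(0,1)$. We assume $R\ge 0$. A possibly empty set $G$ of goal states is absorbing and yields no further reward. We write $N=S\setminus G$. In a *goal state MDP*, entering $G$ pays 1 and nothing else is rewarded.

Let $\pi^*$ be an optimal stationary policy and let $V$ be its value function.

**Definition 1** *The MDP has* stochasticity at most $\rho$ *if, from each $s\in N$, the policy $\pi^*$ moves with probability at most $\rho$ to the set $\{s'\in N: V(s')<V(s)\}$.*

This is the parameter of Bowling and Veloso. Entering a goal is not counted as a decrease, so deterministic goal state MDPs have $\rho=0$. The choice $\rho=1$ is always valid. We put

$$\theta=\frac{\gamma\rho}{1-\gamma(1-\rho)}\in[0,\gamma],\qquad \sigma=\gamma\theta .$$

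## 3 Subproblems

The *boundary* $B(X)$ of a set $X$ consists of the states outside $X$ that some action can reach from $X$ in one step.

**Definition 2** *A* subproblem *is a pair $(S_i,G_i)$ such that $S_i\cup B(S_i)\subseteq N$, rewards vanish on $S_i\times A$, and $\emptyset\ne G_i\subseteq B(S_i)$. We call $S_i$ its* region, *$G_i$ its* subgoals, *and $\bar G_i=B(S_i)\setminus G_i$ its* side exits.

Let $X_n$ be the state at time $n$, and let $\tau$ be the time of first leaving $S_i$, with $\gamma^\infty=0$. The value of the subproblem is

$$h_i(s)=\max_\pi E^\pi_s\big[\gamma^\tau;\,X_\tau\in G_i\big],\qquad s\in S_i .$$

A local policy $\pi_i:S_i\to A$ *solves* the subproblem if it attains $h_i$ throughout $S_i$.

**Definition 3** *Given $k$ subproblems with disjoint regions and local policies $\pi_1,\dots,\pi_k$, the* reuse policy *is an optimal policy among those that agree with each $\pi_i$ on $S_i$. Its value function is $W$.*

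An exit of one region may lie in another. For side exits we need to keep track of this.

**Definition 4** *The* leak graph *has vertex set $L=\{i:\bar G_i\neq\emptyset\}$, and an edge $i\to j$ when $\bar G_i\cap S_j\ne\emptyset$.*

## 4 Examples

Both examples are goal state MDPs with $\gamma=0.9$ and one region $\{s\}$. In both, the exit $g$ leads directly to the goal and so has value 1.

### 4.1 Trap Example

The exits are $g$ and an absorbing non-goal state $d$, and both are subgoals. Each of two actions moves from $s$ to $g$ with probability $0.99$. Otherwise action 1 moves to $d$, while action 2 stays at $s$.

Action 1 exits sooner, so it solves the subproblem. We get $W(s)=0.891$ and $V(s)=0.891/0.991$. Very little is lost, although the exits have very different values.

### 4.2 Side Door Example

Now $g$ is the only subgoal, and there is a side exit $b$ that leads straight back to $s$. Action 1 moves to $g$ with probability $1/81$ and otherwise stays at $s$. Action 2 moves to $g$ with probability $0.1$ and otherwise moves to $b$.

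The subproblem values of the two actions are $0.1$ and $0.09$, so action 1 is reused. Thus $W(s)=0.1$ and $W(b)=0.09$. Under reuse, the side exit is the worst of all non-goal states. Yet action 2 gives $V(s)=0.09/(1-0.729)\approx0.332$. The subproblem treats the side exit as a failure, whereas the full problem allows another attempt.

## 5 Bounding the Suboptimality

**Definition 5** *The reuse policy is* $c$-optimal *if $W(s)\ge cV(s)$ for every state $s$.*

All parameters $\alpha$ and $\lambda$ below lie in $(0,1]$.

### 5.1 Bound Using Boundary Values

Call a set $X$ *$\alpha$-equivalent* if $\min_X W\ge\alpha\max_X W$, and define

$$\Psi(\alpha)=\frac{\alpha(1-\sigma)}{1-\sigma\alpha}.$$

The following two statements concern one exactly solved subproblem in a goal state MDP.

**Theorem 1 [Bowling and Veloso, 1999]** *If there are no side exits and $G_1$ is $\alpha$-equivalent, then the reuse policy is $\Psi(\alpha)$-optimal.*

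**Conjecture 1 [Bowling and Veloso, 1999]** *If $G_1$ is $\alpha$-equivalent and $W(s)\ge\lambda W(b)$ for all $s\in N$ and $b\in\bar G_1$, then the reuse policy is $\Psi(\alpha\lambda)$-optimal.*

The original lets $s$ range over $S$. We omit the goal states, since their value of zero would make the hypothesis fail whenever a side exit has positive value. One could also restrict $s$ to the region. Our results settle both readings.

**Results from the Examples.** In the trap example $W(d)=0$, so Theorem 1 gives no guarantee. The side door example satisfies the hypotheses of the conjecture with $\alpha=\lambda=1$. The conjecture then asserts exact optimality, whatever $\rho$ is. The true ratio is about $0.301$, so the conjecture is false.

### 5.2 Bound for Arbitrary Subproblems

The cost of side exits is described by

$$\Phi(\lambda)=\frac{\lambda(1-\gamma\kappa)}{\kappa+\lambda(1-\gamma\kappa)},\qquad\text{where}\quad \kappa=\kappa(\lambda)=\min\Big\{\gamma,\ \max\Big\{\theta,\ \frac{1-\lambda}{1-\gamma\lambda}\Big\}\Big\}.$$

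For cycles in the leak graph we use the strictly smaller quantity

$$\Phi^\circ(\lambda)=\frac{\lambda(1-\gamma)}{\gamma+\lambda(1-\gamma)} .$$

**Theorem 2** *Consider $k$ subproblems with disjoint regions and arbitrary local policies, in an MDP with nonnegative rewards and stochasticity at most $\rho$. Suppose that for every $i$ and every $s\in S_i$,*

$$W(s)\ge\alpha_i\,h_i(s)\,W(g)\quad\text{for all }g\in G_i, \tag{1}$$

$$W(s)\ge\lambda_i\,W(b)\quad\text{for all }b\in\bar G_i. \tag{2}$$

*If the leak graph is acyclic, then the reuse policy is $c$-optimal for*

$$c=\prod_{i=1}^k\Psi(\alpha_i)\ \prod_{i\in L}\Phi(\lambda_i). \tag{3}$$

*In general, let $F\subseteq L$ meet every directed cycle of the leak graph. Then the same conclusion holds with $\Phi^\circ(\lambda_i)$ in place of $\Phi(\lambda_i)$ for $i\in F$.*

The proof is in Appendix A. Conditions (1) and (2) involve only the subproblem values and the values under reuse.

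Condition (1) is weaker than the earlier hypothesis. If $\pi_i$ solves its subproblem, then $W(s)\ge h_i(s)\min_{G_i}W$, so $\alpha_i$-equivalence implies (1). Theorem 2 therefore contains Theorem 1. If $G_i$ is $\alpha$-equivalent and $\pi_i$ attains only a fraction $\eta$ of $h_i$, then (1) holds with $\alpha_i=\eta\alpha$.

Even without side exits, (3) is not a repeated application of Theorem 1. Fixing one local policy changes the optimal policy, the stochasticity, and the boundary values of the problem that remains.

The next theorem shows that (3) cannot be improved, even under the stronger hypotheses of Section 5.1.

**Theorem 3**

*(a) Fix $\gamma$, $\rho$, $k$, $L$ and the parameters $\alpha_i,\lambda_i$. For every $c'$ larger than (3), there is a goal state MDP with stochasticity at most $\rho$, two actions and at most $6k+1$ states, in which reusing $k$ subproblems is not $c'$-optimal. Each local policy is the unique solution of its subproblem, each $G_i$ is $\alpha_i$-equivalent, and (2) holds. The leak graph has vertex set $L$ and no edges. If $k=1$, then (2) holds for all $s\in N$.*

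*(b) For every $\gamma$ and $\lambda$, there are instances with two subproblems that leak into each other, with $\rho=0$, $\alpha_1=\alpha_2=\lambda_2=1$ and $\lambda_1=\lambda$, whose worst ratio $W/V$ approaches $\Phi^\circ(\lambda)$. This is the bound of Theorem 2 for $F=\{1\}$.*

The proof is in Appendix B. In particular, the exact constant in Conjecture 1 is $\Psi(\alpha)\Phi(\lambda)$, and the constant in Theorem 1 is best possible.

**Corollary 1** *Conjecture 1 fails for every $\gamma$, $\rho$, $\alpha$ and every $\lambda>1-\gamma$, except when $\rho=0$ and $\lambda=1$.*

*Proof.* For these parameters $\kappa>1-\lambda$ and $\gamma\kappa\ge\sigma$. Hence

$$\frac1{\Phi(\lambda)}=1+\frac{\kappa}{\lambda(1-\gamma\kappa)}>1+\frac{1-\lambda}{\lambda(1-\sigma)}=\frac1{\Psi(\lambda)}.$$

Also $\Psi(\alpha)\Psi(\lambda)\le\Psi(\alpha\lambda)$, since this rearranges to $\sigma(1-\alpha)(1-\lambda)\ge0$. Now apply Theorem 3(a). If the instance has stochasticity below $\rho$, the conjectured constant is only larger. In the excepted case $\Phi(\lambda)=1$, and Theorem 2 gives the conjectured bound. $\diamond$

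This does not conflict with the deterministic case proved by Bowling and Veloso, because a random MDP can have $\rho=0$.

**Results from the Examples.** Table 1 compares the bounds. The trap example has $\rho=0$ and satisfies (1) with $\alpha_1=0.99$. The side door example has $\rho=0.9$.

| Example | Actual ratio | Earlier statement | Theorem 2 |
|---|---|---|---|
| Trap | 0.991 | no guarantee | 0.99 |
| Side door | 0.301 | 1 (conjectured) | 0.182 |

Table 1: The worst ratio $W/V$ and the bounds on it, rounded down.

The error in the conjecture can be large even when there is little noise. With $\alpha=\lambda=1$, $\gamma=0.9$ and $\rho=0.1$, the exact constant is $109/199\approx0.548$ rather than 1. For any fixed $\rho>0$ it tends to zero as $\gamma\to1$.

## 6 Related Work

The closest work is that of Bowling and Veloso [1999]. We take from them the setting, the parameter $\rho$, and the idea of comparing all exits with the best one. Lemma 2 below adapts their calculation of returns to that exit. To our knowledge, neither their conjecture nor the worst case for several subproblems had been settled.

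Other analyses of local policies mostly give additive bounds. Williams and Baird [1993] bound the loss by the Bellman error. Hauskrecht *et al.* [1998] obtain a loss of at most $2\epsilon\gamma/(1-\gamma)$ when local policies are computed from exit values within $\epsilon$ of optimal. Parr [1998] and Wen *et al.* [2020] use collections of local policies that cover the possible exit values. Abel *et al.* [2020] and Cipollone *et al.* [2025] bound the loss by the accuracy of an abstraction. Jothimurugan *et al.* [2021] compare subgoal-reaching policies with the optimal policy, assuming deterministic transitions and bottleneck subgoals. These results use different hypotheses from ours and do not determine the worst ratio under (1) and (2).

Two of our tools are standard. Discounted exit distributions come from the multi-time models of Sutton *et al.* [1999]. Removing mass from a Markov chain at one place at a time, so as to obtain a product of return factors, is familiar from Wilson's algorithm and Markov loop measures [Chang and Le Jan, 2014].

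## 7 Conclusion

We bounded the loss from reusing any collection of disjoint subproblems. Unequal subgoals cost a factor $\Psi$, side exits cost a factor $\Phi$, and the factors multiply. For acyclic leak graphs, including every single subproblem, this is the exact worst case. For cyclic leak graphs our bound is attained by a family with two regions, but we do not claim that it is exact for all graphs and parameters. That question remains open.

## A Proof of Theorem 2

We write $V$ as the solution of a linear system in which each region has at most two exits. We then modify the system one region at a time, losing one factor at each step, until $W$ dominates its solution.

In the acyclic case take $F=\emptyset$. Lowering $\lambda_i$ preserves (2), and the bound is continuous, so we may assume every $\lambda_i<1$. Vectors and matrices are indexed by $N$, and $0/0$ means $0$.

### A.1 Reducing the Exits

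Put $r(s)=R(s,\pi^*(s))$ and $P(s,x)=\gamma T(s,\pi^*(s),x)$. Then $V=r+PV$, and $r$ vanishes on the regions. Outside the regions the reuse policy chooses optimally, so

$$W(s)\ge r(s)+(PW)(s)\qquad\text{for } s\notin\textstyle\bigcup_i S_i. \tag{4}$$

A *barrier* is a function $\phi$ that equals $\theta$ on a set of the form $\{V>v\}$ or $\{V\ge v\}$, and equals 1 elsewhere. It is a nonincreasing function of $V$. Every barrier satisfies $P\phi\le\phi$. Off the set we have $P\phi\le\gamma$, and on it Definition 1 gives

$$P\phi\le\gamma\big(\theta+(1-\theta)\rho\big)=\theta .$$

For $s\in S_i$ and $x\in B(S_i)$, let $m_s(x)=E_s^{\pi^*}[\gamma^\tau;X_\tau=x]$. Then

$$\sum_x m_s(x)\le\gamma,\qquad \sum_x m_s(x)V(x)=V(s),\qquad \sum_x m_s(x)\phi(x)\le\phi(s).$$

The last inequality holds because $\gamma^n\phi(X_n)$, stopped at $\tau$, is a nonnegative supermartingale.

Let $g_i$ maximize $V$ on $G_i$. For $i\in L$, let $b_i$ maximize $V$ on $\bar G_i$. For $s\in S_i$ define

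$$p(s)=\sum_{x\in G_i}m_s(x)\frac{V(x)}{V(g_i)},\qquad q(s)=\sum_{x\in\bar G_i}m_s(x)\frac{V(x)}{V(b_i)} .$$

For $i\notin L$ we set $q(s)=0$ and omit all terms involving $b_i$. The ratios are at most 1 and barriers are nonincreasing in $V$. Therefore

$$V(s)=p(s)V(g_i)+q(s)V(b_i),\qquad p(s)+q(s)\le\gamma,\qquad p(s)\le h_i(s), \tag{5}$$

$$p(s)\phi(g_i)+q(s)\phi(b_i)\le\phi(s)\quad\text{for every barrier }\phi. \tag{6}$$

For $i\in L$ define

$$(\kappa_i,\delta_i)=\begin{cases}(\kappa(\lambda_i),\gamma)&i\notin F,\\ (\gamma,1)&i\in F,\end{cases}\qquad y_i=\lambda_i(1-\delta_i\kappa_i),\qquad \ell_i=\begin{cases}1&\kappa_i<\gamma,\\ \gamma&\kappa_i=\gamma.\end{cases}$$

The side exit factor claimed for subproblem $i$ is $\Phi_i=y_i/(y_i+\kappa_i)$. We have

$$\ell_i\le y_i+\kappa_i. \tag{7}$$

This is clear if $\kappa_i=\gamma$. Otherwise $i\notin F$ and $\kappa_i\ge(1-\lambda_i)/(1-\gamma\lambda_i)$, so $y_i+\kappa_i=\lambda_i+\kappa_i(1-\gamma\lambda_i)\ge1$.

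Call $s\in S_i$ *low* if $i\in L$ and $V(s)\le\ell_iV(b_i)$, and *high* otherwise. Every high state satisfies

$$V(s)<V(g_i)\quad\text{if }p(s)>0, \tag{8}$$

$$q(s)\le\kappa_i\big(1-p(s)\big)\quad\text{if }i\in L. \tag{9}$$

For (8), note that $V(s)\le\gamma\max\{V(g_i),V(b_i)\}$ by (5). If $i\in L$, a high state has $V(s)>\gamma V(b_i)$. So $V(s)\le\gamma V(g_i)$ in all cases, and $p(s)>0$ implies $V(g_i)>0$.

For (9), if $\kappa_i=\gamma$, then $q(s)\le\gamma-p(s)\le\gamma(1-p(s))$. Otherwise $V(s)>V(b_i)$. Applying (6) to the barrier of $\{V>V(b_i)\}$ gives $\theta p(s)+q(s)\le\theta$, and $\theta\le\kappa_i$.

Define a matrix $K_0$ by listing its entries in each row, all others being zero:

- A state outside the regions keeps its row of $P$.
- A high state $s\in S_i$ has $p(s)$ in column $g_i$ and $q(s)$ in column $b_i$.
- A low state $s\in S_i$ has $V(s)/V(b_i)\le\ell_i$ in column $b_i$.

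Then $V=r+K_0V$. Also $K_0\phi\le\phi$ for every barrier. For high states this is (6), and for low states it follows from $V(b_i)\ge V(s)$.

### A.2 A Maximum Principle

Call a nonnegative matrix *admissible* if every row with sum greater than $\gamma$ has the following form. It belongs to a state of some $S_i$ with $i\in L$, and its only nonzero entry is in column $b_i$. That entry is at most 1, and is less than 1 if $i\in F$.

The matrix $K_0$ is admissible. Lowering entries, while keeping them nonnegative, preserves admissibility.

**Lemma 1** *If $K$ is admissible, then $\sum_nK^n$ converges. Hence $U=r+KU$ has a unique solution $U_K$, and $U_K\ge0$. Moreover, if $f\le0$ on a set $X$ and $f\le Kf$ off $X$, then $f\le0$ everywhere.*

*Proof.* A row of sum 1 leads from some $S_i$ with $i\in L\setminus F$ to $b_i$. A succession of such rows follows a path in the leak graph that avoids $F$, so it contains at most $k$ rows. Every row of $K^{k+1}$ therefore has sum less than 1, which gives convergence.

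For the last claim, let $\tilde K$ be $K$ with the rows in $X$ set to zero. Then $f\le\tilde Kf$, so $f\le\tilde K^nf\to0$. $\diamond$

In particular, $U_{K_0}=V$.

### A.3 The Cost of Unequal Subgoals

Starting from $K_0$, take $i=1,\dots,k$ in turn, and multiply the entries $(s,g_i)$ with $s\in S_i$ by $\alpha_i$.

**Lemma 2** *If the step for $i$ changes $K$ to $K'$, then $U_{K'}\ge\Psi(\alpha_i)U_K$.*

*Proof.* Write $g=g_i$, $\alpha=\alpha_i$, $U=U_K$ and $U'=U_{K'}$. Let $w(s)=K(s,g)$ on $S_i$, and $w=0$ elsewhere. Let $\tilde K$ be $K$ with these entries set to zero. Put $\nu=\sum_n\tilde K^nr$ and $z=\sum_n\tilde K^nw$. Both are nonnegative, and

$$U=\nu+z\,U(g),\qquad U'=\nu+\alpha z\,U'(g). \tag{10}$$

Let $\phi$ be the barrier of $\{V\ge V(g)\}$. We claim that $w+\tilde K(\gamma\phi)\le\gamma\phi$. Where $w(s)=0$, this follows from $\tilde K\le K_0$. Where $w(s)>0$, the state is high and $\phi(s)=1$ by (8). The left side is then at most $p(s)+\gamma q(s)\le\gamma$.

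Lemma 1, applied to $z-\gamma\phi$ and $\tilde K$, gives $z\le\gamma\phi$. In particular $z(g)\le\gamma\theta=\sigma$. Evaluating (10) at $g$ yields

$$U'(g)=\frac{1-z(g)}{1-\alpha z(g)}\,U(g)\ge\frac{1-\sigma}{1-\alpha\sigma}\,U(g).$$

Hence $U'\ge\nu+\Psi(\alpha)\,z\,U(g)\ge\Psi(\alpha)U$. $\diamond$

### A.4 The Cost of Side Exits

Next take the indices in $L\setminus F$, followed by those in $F$. When $i$ is reached, let $K$ be the current matrix, and put

$$U=U_K,\qquad u=U(b_i),\qquad J=\{s\in S_i:U(s)\le(y_i+\kappa_i)u\}.$$

Form $K'$ by making two changes:

- For $s\in J$, replace the row by the single entry $\lambda_i$ in column $b_i$.
- For $s\in S_i\setminus J$, set the entry in column $b_i$ to zero.

Since $\lambda_i<1$, the matrix $K'$ is admissible. A low state has $U(s)\le\ell_iu$, so it lies in $J$ by (7). Thus each $s\in S_i\setminus J$ is high, and its new row is the single entry $\alpha_ip(s)$ in column $g_i$.

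**Lemma 3** *This step satisfies $U_{K'}\ge\Phi_iU_K$.*

*Proof.* We drop the subscript $i$ from the exits and from $\alpha,\lambda,\kappa,\delta,y$. Put

$$U'=U_{K'},\qquad D=U-U',\qquad \Delta=\max\{0,\ \max_{S_i}D\}.$$

Off $S_i$ we have $D=K'D$. Row sums are at most 1, so Lemma 1 applied to $D-\Delta$ gives $D\le\Delta$ everywhere.

We first show that

$$D(b)\le\delta\Delta. \tag{11}$$

For $i\in F$ we have $\delta=1$, and this is already proved. Suppose $i\notin F$. The indices in $F$ have not yet been reached, so all rows in their regions have sum at most $\gamma$.

Start at $b$. While the current row of $K'$ has sum greater than $\gamma$, move to the column of its only nonzero entry. The regions of these rows continue a path from $i$ in the leak graph, and this path avoids $F$. It cannot close a cycle. The walk therefore never enters $S_i$, and it stops at a state $x\notin S_i$ whose row has sum at most $\gamma$. So $D(x)\le\gamma\Delta$, and $D(b)$ equals $D(x)$ times a number in $[0,1]$. This proves (11).

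For $s\in J$, inequality (11) and the identity $y-\lambda=-\lambda\delta\kappa$ give

$$D(s)=U(s)-\lambda u+\lambda D(b)\le\kappa u+\lambda\delta(\Delta-\kappa u).$$

For $s\in S_i\setminus J$, inequality (9) gives

$$D(s)=\alpha p(s)D(g)+q(s)u\le\kappa u+p(s)(\Delta-\kappa u).$$

Both $\lambda\delta$ and $p(s)$ are less than 1. If $\Delta>\kappa u$, then $\Delta>0$ and $D<\Delta$ throughout $S_i$, contradicting the definition of $\Delta$. Hence $\Delta\le\kappa u$.

It follows that $U'(b)\ge(1-\delta\kappa)u$. For $s\in J$ we obtain

$$U'(s)=\lambda U'(b)\ge yu\ge\Phi_iU(s).$$

For $s\in S_i\setminus J$ we have $u<U(s)/(y+\kappa)$, so

$$U'(s)\ge U(s)-\kappa u\ge\Phi_iU(s).$$

Thus $f=\Phi_iU-U'$ is nonpositive on $S_i$. Off $S_i$ it satisfies $f=(\Phi_i-1)r+K'f\le K'f$. Lemma 1 gives $f\le0$ everywhere. $\diamond$

### A.5 Completing the Proof

Let $K$ be the final matrix. By Lemmas 2 and 3,

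$$U_K\ge\prod_{i=1}^k\Psi(\alpha_i)\prod_{i\in L}\Phi_i\cdot V .$$

The row of each $s\in S_i$ is now a single entry. It is either $\alpha_ip(s)\le\alpha_ih_i(s)$ in column $g_i$, or $\lambda_i$ in column $b_i$. Conditions (1), (2) and (4) therefore give $W\ge r+KW$. Lemma 1, applied to $U_K-W$, shows that $W\ge U_K$. $\diamond$

## B Proof of Theorem 3

We build an instance with one subproblem and then connect copies in series. Where only one transition rule is given for a state, both actions follow it.

### B.1 Unequal Subgoals

Take the region $\{x\}$ with subgoals $g$ and $g'$, and let $\xi>0$ be small.

- At $x$, action 1 moves to $g'$. Action 2 moves to $g$ with probability $1-\xi$ and otherwise stays.
- From $g$, the agent reaches the goal with probability $\xi$, moves to $x$ with probability $(1-\xi)\rho$, and otherwise stays.
- From $g'$, the agent either reaches the goal or stays. By choosing the probability we can give $g'$ any value in $(0,1]$.

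The subproblem values of the two actions are $\gamma$ and $\gamma_\xi=\gamma(1-\xi)/(1-\gamma\xi)<\gamma$. So action 1 is the unique solution.

Under any stationary policy, the value of $g$ is $\nu$ plus $\theta_\xi$ times the value of $x$, where

$$\nu=\frac{\xi}{1-\gamma(1-\xi)(1-\rho)},\qquad \theta_\xi=\frac{\gamma(1-\xi)\rho}{1-\gamma(1-\xi)(1-\rho)} .$$

Give $g'$ the value $\alpha\nu/(1-\alpha\gamma\theta_\xi)$, which lies in $(0,1]$ for small $\xi$. Then $W(x)=\gamma W(g')$ and $W(g)=\nu/(1-\alpha\gamma\theta_\xi)$. The subgoals are therefore $\alpha$-equivalent.

Action 2 shows that $V(x)\ge\gamma_\xi\nu/(1-\gamma_\xi\theta_\xi)$. Consequently

$$\frac{W(x)}{V(x)}\le\frac{\gamma}{\gamma_\xi}\cdot\frac{\alpha(1-\gamma_\xi\theta_\xi)}{1-\alpha\gamma\theta_\xi}\longrightarrow\Psi(\alpha)\qquad\text{as }\xi\to0. \tag{12}$$

Whichever action is optimal at $x$, it either stays or moves to a state of greater value. The only possible decrease is from $g$ to $x$, so the stochasticity is at most $\rho$. This settles one subproblem without side exits.

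### B.2 Side Exits

Fix $\xi$. We add states that cannot be reached from the old ones, and from which the old ones can be entered only at $x$. Define the *reach* of a new state under a policy to be its discounted probability of arriving at $x$. Its value is its reach times the value of $x$.

The following device prescribes reaches exactly. Let $t$ be a vector of target reaches, and let $\mu$ be a distribution on the new states. Write $\mu t$ for the mean of $t$ under $\mu$. The *boost of $\mu$ at $s$* moves to $x$ with probability

$$e=\frac{t(s)/\gamma-\mu t}{1-\mu t},$$

and otherwise follows $\mu$. Then $t(s)=\gamma\big(e+(1-e)\mu t\big)$. So if every new state uses a boost, the reaches are exactly $t$. If $t=O(\epsilon)$ and $t(s)>\gamma\mu t$, then $0<e=O(\epsilon)$, and the boost is well defined for small $\epsilon$.

Let $\kappa=\kappa(\lambda)$, and suppose first that $\kappa>0$. Put

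$$y=\lambda(1-\gamma\kappa),\qquad v_2=y+\kappa,\qquad v_1=\max\{1,v_2\}.$$

Let $\rho'\in(0,1]$ be the solution of $\gamma\rho'/(1-\gamma(1-\rho'))=\kappa$, and fix $\eta\in(0,\kappa)$. Add two states $s_1,s_2$ to the region, and add a side exit $b$. Set the targets $t(b)=\epsilon$ and $t(s_j)=\epsilon v_j$.

- At $b$, use the boost of a move to $s_1$.
- At $s_j$, action 2 is the boost of moving to $b$ with probability $\rho'$ and staying otherwise.
- At $s_j$, action 1 either moves to $x$ or stays. Its probability is chosen so that repeating it has reach $\epsilon(v_j-\kappa+\eta)$.

The first boost requires $\gamma v_1<1$, which holds because $1-\gamma v_2=(1-\gamma\kappa)(1-\gamma\lambda)>0$. The second requires $v_j>\kappa$, which holds because $y>0$.

*The optimal policy.* The Bellman backup of action 1 at $s_j$ is an affine function of the reach of $s_j$. Its slope is less than 1 and its fixed point is below $t(s_j)$. Hence $t$ solves the optimality equations, and action 2 is optimal.

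*The stochasticity.* Since $v_1\ge1$, the only possible new decrease is from $s_j$ to $b$, and it requires $v_2>1$. In that case $\kappa>(1-\lambda)/(1-\gamma\lambda)$. This forces $\kappa=\theta$, and so $\rho'=\rho$. The stochasticity remains at most $\rho$.

*The subproblem solution.* Under action 2, the discounted probability of reaching $b$ before $x$ tends to $\kappa$ as $\epsilon\to0$. The discounted probability of reaching $x$ before $b$ is therefore $\epsilon(v_j-\kappa+o(1))$. Action 1 achieves $\epsilon(v_j-\kappa+\eta)$, so it is the unique solution for small $\epsilon$.

*Condition (2).* Under reuse, the reach of $s_1$ falls by $\epsilon(\kappa-\eta)$. The reach of $b$ is thus $\epsilon(1-\gamma\kappa+\gamma\eta+o(1))$. For small $\epsilon$,

$$\lambda W(b)=\epsilon\big(y+\lambda\gamma\eta+o(1)\big)W(x)\le\epsilon(y+\eta)W(x)\le W(s_j).$$

The states $x,g,g'$ have fixed positive values, while $W(b)\to0$. So (2) holds at every non-goal state.

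*The ratio.* We have

$$\frac{W(s_2)}{V(s_2)}=\frac{y+\eta}{y+\kappa}\cdot\frac{W(x)}{V(x)}.$$

Choose $\xi$ and $\eta$ small, and then choose $\epsilon$ small. By (12), this ratio can be made smaller than any number exceeding $\Psi(\alpha)\Phi(\lambda)$.

If $\kappa=0$, then $\Phi(\lambda)=1$, and we need only add a harmless side exit. Add $s_1$ to the region and $b$ outside it. Let both move to $x$ with probability $\epsilon$ and to $b$ otherwise. Their values are equal and tend to zero with $\epsilon$. All the hypotheses then hold, and (12) gives the ratio.

### B.3 Several Subproblems

Build one instance for each $i$, and let $z_i$ be its state of smallest ratio $W/V$. For $i<k$, replace the goal of instance $i+1$ by $z_i$, with no reward for entering it.

This multiplies the optimal values in instance $i+1$ by $\gamma V(z_i)$, and its reuse values by $\gamma W(z_i)$. Both numbers are positive. The subproblem solutions, the equivalence of the subgoals, and condition (2) are therefore unchanged. Values in a goal state MDP are at most 1, so entering $z_i$ from instance $i+1$ is never a decrease.

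No exit lies in a region, so the leak graph has no edges. Each instance contributes at most six non-goal states. The ratio at $z_k$ is the product of the $k$ separate ratios, which proves (a).

### B.4 A Cycle

Let $x$ lead directly to the goal. Take the regions $S_1=\{s_0,s_1\}$ and $S_2=\{s_2\}$, with $G_1=G_2=\{x\}$. Put $y=\lambda(1-\gamma)$, fix $\eta\in(0,\gamma)$, and set

$$t(s_0)=\epsilon(\gamma+y),\qquad t(s_1)=t(s_2)=\epsilon .$$

At $s_0$ and $s_1$, action 2 is the boost of a move to $s_2$. At $s_2$, it is the boost of a move to $s_1$. At each $s_j$, action 1 moves to $x$ or stays, with reach $t(s_j)-\epsilon(\gamma-\eta)$.

As before, action 2 is optimal and $V=t$. Since $t(s_0)\le\epsilon$, no optimal move decreases the value, so $\rho=0$. The subproblem value of action 2 is $t(s_j)-\epsilon(\gamma+o(1))$. Hence action 1 is the unique subproblem solution for small $\epsilon$, and

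$$W(s_1)=W(s_2)=\epsilon(1-\gamma+\eta),\qquad W(s_0)=\epsilon(y+\eta)\ge\lambda W(s_2).$$

Conditions (1) and (2) hold with the stated parameters. The ratio at $s_0$ is $(y+\eta)/(y+\gamma)$, which tends to $\Phi^\circ(\lambda)$ as $\eta\to0$. Since $\Phi(1)=1$ when $\rho=0$, this matches Theorem 2 with $F=\{1\}$ and proves (b). $\diamond$

## References

[Abel *et al.*, 2020] D. Abel, N. Umbanhowar, K. Khetarpal, D. Arumugam, D. Precup, and M. Littman. Value preserving state-action abstractions. In *AISTATS*, 2020.

[Bowling and Veloso, 1999] M. Bowling and M. Veloso. Bounding the suboptimality of reusing subproblems. In *IJCAI*, pages 1340–1345, 1999.

[Chang and Le Jan, 2014] Y. Chang and Y. Le Jan. Markov loops in discrete spaces. arXiv:1402.1064, 2014.

[Cipollone *et al.*, 2025] R. Cipollone, L. Iocchi, and M. Leonetti. Realizable abstractions: Near-optimal hierarchical reinforcement learning. arXiv:2512.04958, 2025.

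[Hauskrecht *et al.*, 1998] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *UAI*, 1998.

[Jothimurugan *et al.*, 2021] K. Jothimurugan, O. Bastani, and R. Alur. Abstract value iteration for hierarchical reinforcement learning. In *AISTATS*, 2021.

[Parr, 1998] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *UAI*, 1998.

[Sutton *et al.*, 1999] R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

[Wen *et al.*, 2020] Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, and S. Singh. On efficiency in hierarchical reinforcement learning. In *NeurIPS*, 2020.

[Williams and Baird, 1993] R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
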